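# Attacking power systems with one score per line: tight bounds under equal load redistribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far score-based attacks on flow networks can be improved. Consider $N$ lines with positive loads $L_i$ and free spaces $S_i$, where the load of a failed line is shared equally by the surviving lines. Gulcu, Chatziafratis, Zhang and Yağan proposed attacking the lines with the largest score $L_iS_i^\beta$. We study all attacks that see only this score, for a fixed $\beta$, but may randomize and watch which lines fail. Suppose that some $k$ lines suffice to collapse the whole system. We show that the best worst-case expected number of attacked lines is $\Theta(k\ln(1+N/k))$ for $\beta=0$, is $\Theta(k(N/k)^{2\beta/(2\beta+1)})$ for $0<\beta\le1$, and is $\Theta(N)$ for every other $\beta$. When the score is the capacity $L_i+S_i$, it is $\Theta(\sqrt{kN})$. For $k=1$, the product $LS$ therefore costs $\Theta(N^{2/3})$ lines, while the load alone costs $\Theta(\ln N)$. For each of these scores, deterministic attacks need $\Omega(N)$ lines in the worst case. The lower bounds use no complexity assumption, and the matching attacks need to know neither $k$ nor, for $0<\beta\le 1$, the value of $\beta$.

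## I. Introduction

In a network that carries a physical flow, the loss of one line raises the load on the others. A few outages can then grow into a system-wide collapse. An operator would like to know how many lines an adversary must remove to cause such a collapse. The answer depends on the system, and also on what the adversary knows about it.

We study this question under *equal* load redistribution, a mean-field model that goes back to fiber bundles [1] and was applied to power systems in [2]–[4]. Line $i$ has initial load $L_i$, free space $S_i$ and capacity $C_i=L_i+S_i$. When a line fails, all surviving lines receive the same share of its load.

Gulcu, Chatziafratis, Zhang and Yağan [5] investigated targeted attacks in this model. They showed that attacking the lines with the largest $L$, $C$ or $S$ can take $\Theta(N)$ lines where one would do. They proposed instead to attack the lines with the largest $LS$, or more generally the largest $LS^\beta$, and found these rules to work well in simulations. Each of these heuristics first reduces a line to a single number, its *score*, and then sorts the scores. It is natural to ask how much could be gained by using the same scores in the best possible way.

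Formally, we give the adversary the score of every line. It may process the scores arbitrarily, use randomness, and observe which lines fail after each removal. Its cost is the number of lines it attacks until the whole system has failed. We determine the best worst-case expected cost, up to constant factors, over systems that can be collapsed by $k$ lines.

| Score seen by the adversary | Best worst-case expected cost |
|---|---|
| $L$ | $\Theta(k\ln(1+N/k))$ |
| $LS^\beta$, fixed $0<\beta\le1$ | $\Theta\big(k(N/k)^{2\beta/(2\beta+1)}\big)$ |
| $C=L+S$ | $\Theta(\sqrt{kN})$ |
| $S$, or $LS^\beta$ with fixed $\beta>1$ or $\beta<0$ | $\Theta(N)$ |

Thus no refinement of the max-$LS$ heuristic that works from the same scores has worst-case ratio $o(N^{2/3})$, and a ratio of $O(N^{2/3})$ is achievable. The product $LS$ also sits at a discontinuous transition, since the exponent jumps from $2/3$ to $1$ as $\beta$ passes $1$. For a system designer, the first row says that hiding all capacities gains only a logarithmic factor against an adversary who knows the loads and sees the failures. These are worst-case statements about adversaries restricted to one score. They do not conflict with the simulations in [5], and they do not constrain an adversary who sees both $L_i$ and $S_i$.

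Section II describes the model and Section III reviews earlier results. Section IV states the problem and the main theorem, shows why sorting fails, and collects the tools we need. Section V gives the attacks, and Section VI proves the matching lower bounds.

We write $[N]=\{1,\dots,N\}$ and $L(A)=\sum_{i\in A}L_i$. Probability and expectation are denoted by $\mathbb P$ and $\mathbb E$, and $\mathbf 1[\cdot]$ is an indicator.

## II. System Model

A *system* consists of $N$ lines with loads $L_i>0$ and free spaces $S_i>0$. Let $W=L([N])$ be the total load. If the set of alive lines is $T\ne\emptyset$, each of them carries its initial load plus the extra load
$$
y(T)=\frac{W-L(T)}{|T|}. \tag{1}
$$
This quantity strictly increases when $T$ shrinks. An alive line fails when its load exceeds its capacity, that is, when $S_i<y(T)$. Failures continue until a *steady state* is reached. A line that was attacked or has failed is *dead*. The system has *collapsed* when all lines are dead.

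Call a nonempty set $D$ *stable* if $S_i\ge y(D)$ for all $i\in D$. At a steady state, the alive set is stable or empty. Conversely, suppose no line of a stable set $D$ is attacked. As long as $D\subseteq T$ we have $y(T)\le y(D)$, so no line of $D$ ever fails. Hence, whatever the order and timing of the removals,
$$
\text{attacking } A \text{ collapses the system}\iff A\text{ meets every stable set.} \tag{2}
$$
Let $k^\star$ be the smallest size of such a set $A$. The number of lines needed for collapse is also the metric used in the counterexamples and in Table I of [5].

## III. Relevant Work: Attacks under Equal Redistribution

Yağan [3] and Zhang and Yağan [4] analyzed random attacks on large systems. The stability condition above is the finite version of their equation for the final system size, and of the classical strength criterion for fiber bundles [1]. Ozel, Sinopoli and Yağan [6] studied the allocation of free space against the max-load attack. İrsoy and Yağan [7] considered overload cascades and free-space allocation in multiplex networks. For models with power-flow equations, Bienstock and Verma [8] developed methods for computing small damaging attacks from a full description of the grid.

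The closest work is [5]. Besides the counterexamples mentioned above, it proves that sorting is optimal when all loads are equal, when all free spaces are equal, and when $S_i$ is proportional to $L_i$. It also proves NP-hardness when the total load of the attacked lines is bounded. It gives no worst-case bound for max-$LS^\beta$ with $0<\beta<\infty$. We know of no earlier sublinear guarantee on general systems for any of the scores above, and no earlier lower bound that applies to every use of a score.

Our proofs borrow several standard ideas. Lemma 2 is the record-counting argument familiar from reservoir sampling [9]. The logarithmic lower bound resembles the harmonic lower bound for randomized paging [10]. The search step in Section V-C combines weight doubling as in Clarkson [11], querying a weighted median as in Horstein [12], and mixing with the uniform distribution as in Herbster and Warmuth [13].

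We also use the Chernoff bound for sampling without replacement, which follows from Hoeffding's comparison theorem [14, Theorem 4]. If $v_1,\dots,v_N\in[0,1]$, $P$ is a uniformly random $s$-subset of $[N]$, and $Y=\sum_{i\in P}v_i$, then
$$
\mathbb P\big[Y\le \mathbb E[Y]/2\big]\le e^{-\mathbb E[Y]/8}. \tag{3}
$$

## IV. The Score-Based Attack Problem and First Insights

### A. The Problem and the Main Result

Fix a function $f(L,S)$. An *$f$-attack* is a possibly randomized strategy, with unlimited computing power, for the following task.

**INPUT:** The integers $N$ and $k$, and the scores $\sigma_i=f(L_i,S_i)$ of a system with $k^\star\le k$.

**STEP:** Attack one alive line, wait for the steady state, and observe which lines are alive.

**GOAL:** Collapse the system. The *cost* is the number of steps.

Let $\Gamma_f(N,k)$ be the infimum, over $f$-attacks, of the worst-case expected cost on such systems. Clearly $\Gamma_f(N,k)\le N$.

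**Theorem 1.** *The following hold for all $1\le k\le N$.*

*(a) If $f=L$, then $\Gamma_f(N,k)=\Theta(k\ln(1+N/k))$.*

*(b) If $f=LS^\beta$ with $0<\beta\le1$, then $\Gamma_f(N,k)=\Theta\big(k(N/k)^{2\beta/(2\beta+1)}\big)$.*

*(c) If $f=L+S$, then $\Gamma_f(N,k)=\Theta(\sqrt{kN})$.*

*(d) If $f=S$, or $f=LS^\beta$ with $\beta>1$ or $\beta<0$, then $(N+1)/2\le\Gamma_f(N,k)\le N$.*

*The upper constant in (b) depends on $\beta$. All other constants are absolute.*

The upper bounds are Theorems 3–5 and the lower bounds are Theorems 6–8. The score $S/L$, also used in [5], carries the same information as $LS^{-1}$, so it falls under (d).

### B. Why Deterministic and One-Shot Attacks Fail

The first example applies to the max-$LS^\beta$ heuristic, whether or not it skips lines that have already failed.

**Theorem 2.** *Let $N\ge4$ and $k=1$. For $f=LS^\beta$ with any real $\beta$, every deterministic $f$-attack has worst-case cost at least $N-1$. For $f=L+S$, its worst-case cost is at least $\lfloor N/2\rfloor-1$. Moreover, for $f=LS^\beta$, a randomized attack that selects at most $b$ lines from the scores alone, without observing failures, collapses some system with probability at most $b/(N-1)$.*

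**Proof.** Let $M=N$ for $f=LS^\beta$ and $M=\lfloor N/2\rfloor$ for $f=L+S$. Set $L_1=1$. For $j=2,\dots,M$ in turn, set
$$
S_j=\frac{L_1+\dots+L_{j-1}}{N-j+1}
$$
and define $L_j$ by $f(L_j,S_j)=1$. For $f=L+S$, induction gives $S_j\le (j-1)/(N-j+1)<1$, so $0<L_j<1$. Lines $j>M$ are copies of line $M$. Finally, set $S_1=L_N/(2N)$.

We have $S_2\le\dots\le S_N$ and $y(\{j,\dots,N\})=S_j$ for $2\le j\le M$. So all these sets are stable.

Now let $D$ be a nonempty set that avoids line $N$, and let $j=\min D$. If $j=1$, then $y(D)\ge L_N/N>S_1$. Otherwise $D$ is a proper subset of $\{\min(j,M),\dots,N\}$, so $y(D)>S_j$. Thus $D$ is not stable, and $k^\star=1$ by (2).

Lines $2,\dots,N$ have the same score. Given a deterministic attack, we can therefore label them so that its successive choices among them are lines $2,3,\dots,M-1$. After line $j\le M-1$ is hit, all of $j+1,\dots,N$ are alive, so the observations do not depend on the labels not yet assigned. The cost is at least $M-1$.

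When $M=N$, the set $\{N\}$ is stable, so line $N$ must be attacked. Under a uniformly random labeling of lines $2,\dots,N$, a set of at most $b$ lines chosen in advance contains it with probability at most $b/(N-1)$. ∎

### C. Two Observations on Steady States

Fix a system and a collapsing set $A^\star$ with $|A^\star|\le k$. This set is used only in the analysis. For a steady state with alive set $T\ne\emptyset$, write
$$
y=y(T),\qquad U=\{i:S_i\ge y\},\qquad B=U\setminus T,\qquad \ell=\max_{i\in T}L_i .
$$
Then $T\subseteq U$, and $B$ consists of the dead lines that could have carried the current extra load. The first observation is that the cascade can stop only while $B$ is small compared with the surviving part of $A^\star$.

**Lemma 1.** *At every steady state with $T\ne\emptyset$,*
$$
L(B\setminus A^\star)+(|B|-k)\,y<L(T\cap A^\star)\le k\ell . \tag{4}
$$
*Moreover, for every $x>0$, fewer than $W/x$ lines outside $A^\star$ have $S_i\ge x$.*

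**Proof.** Let $D=U\setminus A^\star$. If $\sum_{i\in D}(L_i+y)\ge W$, then $D\neq\emptyset$ and $y(D)\le y$. So $D$ would be stable, contradicting (2). By (1), it follows that
$$
\sum_{i\in D}(L_i+y)<W=\sum_{i\in T}(L_i+y).
$$
Cancel the terms with $i\in T\setminus A^\star$, and use $|B\setminus A^\star|-|T\cap A^\star|=|B|-|U\cap A^\star|\ge|B|-k$. This gives (4).

A set $D$ of at least $W/x$ lines with $S_i\ge x$ has $y(D)\le W/|D|\le x$. It is therefore stable and must meet $A^\star$. ∎

The second observation is that attacking in random order does not leave $B$ small for long. The *$S$-order* lists the lines by decreasing free space, with ties broken by index. Note that $U$ is an initial segment of this order. Let $\pi$ be a uniformly random ordering of the lines, and put
$$
\psi(K,n)=3K\ln(1+n/K).
$$
This function is nondecreasing in both arguments. It is concave and homogeneous of degree one, so
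$$
\sum_c\psi(K_c,n_c)\le\psi\Big(\sum_cK_c,\sum_cn_c\Big). \tag{5}
$$

**Lemma 2.** *Fix a set $G$ of lines and a real $K\ge1$, neither depending on $\pi$. Consider any attack, which may depend on $\pi$. Call line $j$ counted if, at some steady state, $|B\cap G|\le K$ and $j$ is the $\pi$-first line of $T\cap G$. The expected number of counted lines is at most $\psi(K,|G|)$.*

**Proof.** Take a steady state at which $j$ is counted. Suppose $i\in G$ precedes $j$ both in $\pi$ and in the $S$-order. Then $i$ is dead and $S_i\ge S_j\ge y$, so $i\in B$. Hence there are at most $K$ such lines $i$.

If $j$ is the $m$-th line of $G$ in the $S$-order, the number of such lines is uniform on $\{0,\dots,m-1\}$. So $j$ is counted with probability at most $\min(1,2K/m)\le 3K/(m+K)$. Summing over $m\le|G|$ gives the bound. ∎

## V. Order-Optimal Attack Strategies

All scores in this section are positive. For an integer $c$, the *class* $G_c$ consists of the lines with $2^{c-1}<\sigma_i\le2^c$. At a steady state, $\sigma_{\max}$ denotes the largest score of an alive line, and the *top class* is the class of such a line. Ties between scores are broken by index.

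**Algorithm 1.** Draw $\pi$ once. While some line is alive, perform a *round*. Select

1. the alive line with the largest score,
2. the $\pi$-first alive line, and
3. the $\pi$-first alive line of the top class.

Then attack the selected lines, skipping any that are already dead.

*State $s$* is the steady state after $s$ rounds. We count only states with $T\ne\emptyset$, so the number of states equals the number of rounds, which is at most $N$. In state $s$, the $s$ lines with the largest scores are dead. So are the lines of $P_s$, the set of the first $s$ lines of $\pi$. No line is selected in two different rounds, so Lemma 2 can be used to count states.

The analysis uses a real parameter $t\ge k$, which the algorithm does not need to know. Put
$$
r=\frac Nk,\qquad \ell_0=\frac{tW}{kN}.
$$
We first show that selection 2 handles all states in which no heavy line is alive.

**Lemma 3.** *The expected number of states with $|B|\le3k$ or $\ell\le\ell_0$ is $O(t+k\ln(1+r))$.*

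**Proof.** By Lemma 2 with $G=[N]$, the expected number of states with $|B|\le3k$ is at most $\psi(3k,N)\le 9k\ln(1+r)$. There are at most $12t+1$ states with $s<12t$.

Consider then a state $s\ge12t$ with $|B|>3k$ and $\ell\le\ell_0$. By (4),
$$
L(B\setminus A^\star)<k\ell_0,\qquad \tfrac23|B|\,y<tW/N . \tag{6}
$$
Also $P_s\cap U\subseteq B$. Since $W=L(T)+|T|y$, one of the following two cases occurs.

*Case 1: $L(T)\ge W/2$.* List the lines with $L_i\le\ell_0$ in the $S$-order. Let $D$ be the shortest initial segment of this list with $L(D)\ge W/2$. The set $D$ depends only on the system. The members of the list that lie in $U$ form an initial segment containing $T$. So in this case $D$ exists and $D\subseteq U$.

Let $Y=L(P_s\cap D)/\ell_0$. Lines outside $A^\star$ contribute less than $k$ to $Y$ by (6), and lines of $A^\star$ contribute at most $k$. Thus $Y<2k$. On the other hand,
$$
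\mathbb E[Y]\ge \frac sN\cdot\frac{W}{2\ell_0}=\frac{sk}{2t}\ge4k .
$$
By (3), this case occurs at state $s$ with probability at most $e^{-sk/(16t)}$.

*Case 2: $|T|y\ge W/2$.* Then $y\ge W/(2|U|)$, and (6) gives $3k<|B|<3t|U|/N$. Hence there is an integer $j\ge0$ with
$$
2^jkN/t\le|U|<2^{j+1}kN/t .
$$
Let $D_j$ be the set of the first $\lceil2^jkN/t\rceil$ lines in the $S$-order. Then $D_j\subseteq U$, so $|P_s\cap D_j|\le|B|<6\cdot2^jk$. For each fixed $j$ such that $D_j$ is defined,
$$
\mathbb E\big[|P_s\cap D_j|\big]\ge 2^jsk/t\ge12\cdot2^jk .
$$
By (3), this case occurs at state $s$ with probability at most $\sum_{j\ge0}e^{-2^jsk/(8t)}$.

Since $\sum_{s\ge1}e^{-as}\le1/a$ for $a>0$, each case contributes at most $16t/k$ states in expectation. ∎

Next, define the *exceptional* lines by
$$
X=A^\star\cup\{i:S_i\ge W/t\}\cup\{i:L_i\ge W/t\}.
$$
By Lemma 1, $|X|<k+2t\le3t$. If $s\ge3t$, one of the $s$ lines with the largest scores lies outside $X$. Hence, for $f$ nondecreasing in both arguments,
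$$
\sigma_{\max}\le f(W/t,W/t)\qquad\text{in every state } s\ge3t. \tag{7}
$$

### A. Known Capacities

**Theorem 3.** *For $f=L+S$, Algorithm 1 has expected cost $O(\sqrt{kN})$ on every system with $k^\star\le k$.*

**Proof.** Take $t=\sqrt{2kN}$, so that $\ell_0=2W/t$. By (7), every state $s\ge3t$ has $\ell\le\sigma_{\max}\le\ell_0$. By Lemma 3, the expected number of rounds is $O(t+k\ln(1+r))=O(\sqrt{kN})$. Each round costs at most three. ∎

### B. Known Products $LS^\beta$

**Theorem 4.** *Let $f=LS^\beta$ with $0<\beta\le1$, and let $\theta=2\beta/(2\beta+1)$. Algorithm 1 has expected cost $O(k(N/k)^\theta)$ on every system with $k^\star\le k$, with a constant depending only on $\beta$.*

**Proof.** Take $t=kr^\theta$. Then $k\le t\le N$ and
$$
(N/t)^{2\beta}=t/k. \tag{8}
$$
We have $k\ln(1+r)=O(t)$ for fixed $\beta$. By Lemma 3, it therefore suffices to count the *heavy* states, meaning those with $s\ge6t$, $|B|>3k$ and $\ell>\ell_0$. We show that few high-scoring lines lie in $B$ in such a state, and then apply Lemma 2 to the top class.

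Fix a heavy state and put
$$
\mu=\frac{Ny}{k\ell}>0,\qquad H=\{i\notin X:\sigma_i>\sigma_{\max}/2\}.
$$
The heaviest alive line has free space at least $y$, so $\sigma_{\max}\ge\ell y^\beta$. Every $i\in H$ has $S_i<W/t$, and hence $L_i\ge\frac\ell2(ty/W)^\beta$.

Since $H$ avoids $A^\star$, (4) gives $L(B\cap H)\le k\ell$. By (1), we also have $L(B\cap H)\le Ny=\mu k\ell$. Therefore
$$
|B\cap H|\le2k\min(1,\mu)\Big(\frac W{ty}\Big)^\beta .
$$
From $\ell>\ell_0$ we get $y>\mu tW/N^2$. By (8), it follows that
$$
|B\cap H|\le2t\min(1,\mu)\,\mu^{-\beta}\le2t\min(1,\mu^{-\beta}), \tag{9}
$$
where the last step uses $\beta\le1$.

Now consider the $s$ lines with the largest scores. They are dead and have score at least $\sigma_{\max}\ge\ell y^\beta$. Those with $S_i\ge y$ lie in $X$ or in $B\cap H$, so there are at most $5t$ of them. Those with $S_i<y$ have $L_i>\ell$. The total initial load of the dead lines is at most $Ny$, so there are at most $Ny/\ell=k\mu$ of these. Thus $6t\le s\le5t+k\mu$, which gives $\mu\ge t/k$. By (9),
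$$
|B\cap H|\le K:=2t(k/t)^\beta=2t\,r^{-\theta\beta}. \tag{10}
$$
Note that $K\ge2k$.

Next we bound the number of classes that can be the top class of a heavy state. We have $\ell>\ell_0\ge W/N$ and $y>\mu tW/N^2\ge kW/N^2$. Together with (7), this gives
$$
\frac WN\Big(\frac{kW}{N^2}\Big)^\beta\le\sigma_{\max}\le\Big(\frac Wk\Big)^{1+\beta}.
$$
The two ends differ by a factor $r^{1+2\beta}\le r^3$. So the top class belongs to a fixed family of at most $2+3\log_2r$ classes.

If $G_c$ is the top class, then $G_c\setminus X\subseteq H$. By (10), the line chosen in selection 3 either lies in $X$, or is counted in Lemma 2 for the set $G_c\setminus X$ and the parameter $K$. The expected number of heavy states is thus at most
$$
3t+(2+3\log_2r)\,\psi(K,N)\le3t+6t\,r^{-\theta\beta}(2+3\log_2r)\ln(1+r).
$$
For fixed $\beta>0$, this is $O(t)$ uniformly in $r\ge1$. ∎

### C. Known Loads

When $\sigma_i=L_i$, we add one more selection to each round. It deals with the lines that are heavier than the whole surviving part of $A^\star$, without knowing which lines these are.

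**Algorithm 2.** Run Algorithm 1, and maintain a probability vector $w$ on the alive lines, initially uniform. In each round, also make the following selection.

4. List the alive lines by decreasing load. Let $v$ be the first line at which the cumulative weight exceeds $1/2$, and let $V$ be the set of lines before $v$. Select $v$. If $V\ne\emptyset$, also select three lines drawn independently from $V$, with probabilities proportional to $w$.

Let $T'$ be the alive set after the round. Put $u_i=2w_i$ for $i\in T'\cap V$ and $u_i=w_i$ for $i\in T'\setminus V$. With $Z=\sum_{i\in T'}u_i$, the new weights are
$$
w_i'=0.9\,\frac{u_i}Z+\frac{0.1}{|T'|},\qquad i\in T'.
$$

A round costs at most seven, and every alive line always has weight at least $1/(10N)$. The set $V$ has weight at most $1/2$, and so does the set of lines after $v$. Since $v$ is dead after the round,
$$
Z\le\tfrac12+2w(V\cap T')\le\tfrac32 . \tag{11}
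$$

**Theorem 5.** *For $f=L$, Algorithm 2 has expected cost $O(k\ln(1+N/k))$ on every system with $k^\star\le k$.*

**Proof.** In each state let $\lambda=L(T\cap A^\star)$, which is positive by (2), and let $\Lambda=2^{\lceil\log_2\lambda\rceil}$. Both quantities are nonincreasing in time. We divide the states into three types.

*Type 1: $|B|\le k$.* By Lemma 2 and selection 2, the expected number of these states is at most $\psi(k,N)$. In every other state, (4) gives
$$
L(B\setminus A^\star)+y<\lambda . \tag{12}
$$

*Type 2: $|B|>k$ and $\ell\le\Lambda$.* For each integer $c$, define
$$
\lambda_c=\sum_{i\in A^\star:\,L_i\le2^c}L_i,\qquad K_c=2^{1-c}\lambda_c .
$$
Summing a geometric series for each line of $A^\star$ gives $\sum_cK_c\le4k$.

Let $G_c$ be the top class in a state of type 2. The sets $T\cap A^\star$ and $B\cap A^\star\cap G_c$ are disjoint, and their lines have load at most $2^c$. By (12),
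$$
2^{c-1}|B\cap G_c|\le L(B\cap G_c)\le\lambda+L(B\cap A^\star\cap G_c)\le\lambda_c .
$$
So $|B\cap G_c|\le K_c$. Also $2^c\le\Lambda<2\lambda\le2\lambda_c$, so $K_c>1$. Apply Lemma 2 to selection 3 for each class with $K_c>1$. By (5), the expected number of states of type 2 is at most $\psi(4k,N)$.

*Type 3: $|B|>k$ and $\ell>\Lambda$.* Let the *target* $a_\Lambda$ be the first line in the $S$-order among the lines outside $A^\star$ with load above $\Lambda$. We claim that in a state of type 3 the target exists and is alive. The heaviest alive line has load above $\Lambda\ge\lambda$, so it is not in $A^\star$. Hence $a_\Lambda$ exists and has at least as much free space as that line, which puts it in $U$. By (12), it is not in $B$. This proves the claim.

The *phase* of a value $\Lambda$ begins at the first state of type 3 with that value. It consists of that state and the following ones, for as long as $\Lambda$ is unchanged and $a_\Lambda$ is alive. The phases are disjoint and contain all states of type 3.

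We bound the number of phases in two ways. The set $T\cap A^\star$ only shrinks, so $\lambda$ takes at most $k$ values in a run. In a state of type 3, at least one round has been performed, so the heaviest line of the system is dead. By (1) and (12), $W/N^2\le y<\lambda\le W$. So there are at most
$$
J=\min(k,\;2+2\log_2N)
$$
phases.

Consider a round that starts from a state in a phase with target $a$. Let $V^+$ be the set of lines of $V$ whose free space is strictly larger than that of all three draws, with $V^+=\emptyset$ if $V=\emptyset$. Define
$$
\rho=\begin{cases}3/4,& a\in V\cup\{v\},\\ 1/2+2w(V^+),&\text{otherwise,}\end{cases}
\qquad\qquad \xi=\ln(0.9/\rho).
$$
Condition on $\pi$ and on all earlier draws. A fourth independent draw from $V$ would have strictly more free space than the first three with probability at most $1/4$. So the conditional mean of $w(V^+)$ is at most $w(V)/4\le1/8$, and that of $\rho$ is at most $3/4$. By Jensen's inequality, the conditional mean of $\xi$ is at least $\ln1.2$. Also $\rho\ge1/2$, so $\xi\le\ln1.8$.

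We claim that if $a$ survives the round, then
$$
\ln(w_a'/w_a)\ge\xi-(\ln3)\,\mathbf 1[\text{the next state has type 1}]. \tag{13}
$$
If $a\in V$, then (11) gives $w_a'/w_a\ge0.9\cdot2/(3/2)=0.9/\rho$. Otherwise $a$ comes after $v$, and $w_a'/w_a\ge0.9/Z$. Since $Z\le3/2\le3\rho$, this proves (13) when the next state has type 1.

Suppose finally that $a$ comes after $v$ and the next state does not have type 1. Each draw was alive at the start of the round and has load at least $L_a>\lambda$, so it lies outside $A^\star$. By (12) for the next state, it is not in the new set $B$. As it is dead, its free space is below the new extra load. Hence $V\cap T'\subseteq V^+$, and (11) gives $Z\le\rho$. This proves (13).

The target survives every round of its phase except possibly the last, and its weight stays in $[1/(10N),1]$. Sum (13) over all rounds of the phase but the last, and use $\xi\le\ln 1.8$ for the last one. This gives
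$$
\sum_{\text{rounds of the phase}}\xi\le\ln(18N)+(\ln3)\cdot\#\{\text{states of type 1 in the phase}\}.
$$
Now sum over the phases and take expectations. There are at most $N$ rounds, and whether a round starts in a phase is decided before its draws are made. Therefore
$$
(\ln1.2)\,\mathbb E[\#\{\text{states in phases}\}]\le J\ln(18N)+(\ln3)\,\psi(k,N).
$$
If $k\le\sqrt N$, then $J\ln(18N)\le k\ln(18N)=O(k\ln(1+r))$. If $k>\sqrt N$, then $J\ln(18N)=O(\ln^2(2N))=O(k)$. So each of the three types contributes $O(k\ln(1+r))$ states in expectation. ∎

## VI. Matching Lower Bounds

In each proof below we fix one system and randomly permute the labels within a group of lines that have equal scores. A lower bound on the average cost then holds for at least one labeling. The proofs remain valid if the adversary knows the multiset of pairs $(L_i,S_i)$ and learns the pair of each line when it dies.

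**Theorem 6.** *For $f=L$ and $1\le k\le N$, we have $\Gamma_f(N,k)\ge k\ln(1+N/k)$. For every $f$, we have $\Gamma_f(N,k)\ge k$.*

**Proof.** Give every line load $1$, and set
$$
C_j=2N\quad(j\le k),\qquad C_j=\frac N{j-k+1/2}\quad(j>k).
$$
These capacities are nonincreasing and exceed $1$. A nonempty set $D$ with largest element $j$ is stable exactly when $N/|D|\le C_j$.

Each of the lines $1,\dots,k$ forms a stable set by itself. A set that avoids them has $|D|\le j-k$ and is not stable. So $k^\star=k$, which proves the second statement.

Suppose that line $j$ has not been attacked, and that fewer than $k$ of the lines $1,\dots,j-1$ have been. Then the unattacked lines among $1,\dots,j$ number at least $\max(1,j-k+1)$. They form a stable set, so $j$ is alive.

Now label the lines uniformly at random. Given any history, the assignment of the alive lines to the alive labels is uniform. So every step of any $L$-attack hits a uniformly random alive line. The cost therefore has the same distribution as the cost of always attacking the $\pi$-first alive line.

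Under that rule, line $j$ is attacked whenever fewer than $k$ of the lines $1,\dots,j-1$ precede it in $\pi$. This has probability $\min(1,k/j)$. The expected cost is thus at least
$$
\sum_{j=1}^N\min(1,k/j)\ge\int_0^N\frac{k\,du}{u+k}=k\ln(1+N/k).\qquad∎
$$

The next construction explains the exponents. A few heavy *triggers* can start a cascade in a large *bulk* of light lines. They are hidden among light *decoys*, which are given enough free space to match the triggers' score. The number of decoys is limited by the requirement that the failure of the bulk must still overload them.

**Theorem 7.** *Let $1\le k\le N$. Put $t=k(N/k)^{2\beta/(2\beta+1)}$ if $f=LS^\beta$ with $0<\beta\le1$, and $t=\sqrt{kN}$ if $f=L+S$. Then $\Gamma_f(N,k)\ge t/50$.*

**Proof.** Let $m=\lfloor t/2\rfloor$. If $m<k$, then $\Gamma_f(N,k)\ge k>t/2$ by Theorem 6. So assume $m\ge k$. Then $t/4\le m\le N/2$. Put
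$$
x=\frac{3k}{4N},\qquad\delta=\frac km,\qquad
z=\begin{cases}x\,\delta^{-1/\beta},&f=LS^\beta,\\1+x-\delta,&f=L+S.\end{cases}
$$
Thus $z\ge x$ and $f(1,x)=f(\delta,z)$. The system is as follows.

| Kind | Number of lines | Load | Free space |
|---|---|---|---|
| trigger | $k$ | $1$ | $x$ |
| decoy | $m-k$ | $\delta$ | $z$ |
| bulk | $N-m$ | $\delta$ | $x$ |

We first check that $k^\star\le k$. Attacking the triggers gives extra load $k/(N-k)>x$, so the bulk fails. If there are any decoys, the extra load on them is then at least $\delta N/(2m)=kN/(2m^2)$. For $f=L+S$, this is at least $2$, which exceeds $z$. For $f=LS^\beta$, we have $t^{2+1/\beta}=N^2k^{1/\beta}$, and so
$$
\frac{kN}{2m^2z}=\frac23\cdot\frac{N^2k^{1/\beta}}{m^{2+1/\beta}}=\frac23\Big(\frac tm\Big)^{2+1/\beta}>1 .
$$
In both cases the decoys fail as well.

Next, suppose that at most $q=\lfloor m/8\rfloor$ lines are attacked, including at most $k/2$ triggers. Since $q\le N/16$, the extra load is at most
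$$
\frac{k/2+k/8}{15N/16}=\frac{2k}{3N}<x .
$$
So no other line fails.

Place the triggers uniformly at random among the $m$ labels of the triggers and decoys. Run a given attack for $q$ steps in an auxiliary game where overloaded lines never fail. If it meets an impossible history, let it continue arbitrarily. In this game, its choices among the $m$ labels amount to at most $q$ draws without replacement. So it hits at most $qk/m\le k/8$ triggers in expectation.

By Markov's inequality, with probability at least $3/4$ it hits at most $k/2$ triggers. On that event the auxiliary game coincides with the real one, and the system has not collapsed after $q$ steps. The expected cost is at least
$$
\tfrac34(q+1)\ge\frac{3m}{32}\ge\frac{3t}{128}>\frac t{50}.\qquad∎
$$

Outside the range $0\le\beta\le1$, the decoys can be made so light that attacking all of them causes no further failure. No bulk is then needed.

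**Theorem 8.** *Let $f=S$, or $f=LS^\beta$ with $\beta>1$ or $\beta<0$. Then $\Gamma_f(N,k)\ge(N+1)/2$ for all $1\le k\le N$.*

**Proof.** The case $N=1$ is trivial. For $N\ge2$, take one trigger with $(L,S)=(1,x)$ and $N-1$ decoys with $(L,S)=(\delta,1/N)$. We choose $x$ and $\delta$ so that all scores are equal and
$$
N\delta\le\min(x,1/N). \tag{14}
$$
For $f=S$, take $x=1/N$ and $\delta=1/N^2$. For $f=LS^\beta$, take $\delta=(Nx)^\beta$. Then (14) holds for all sufficiently small $x$ if $\beta>1$, and for all sufficiently large $x$ if $\beta<0$.

Attacking the trigger gives extra load $1/(N-1)>1/N$, so $k^\star=1$. While only decoys have been attacked, the extra load is below $N\delta$, and by (14) no other line fails. The adversary must therefore find one uniformly placed line among $N$ indistinguishable ones. This takes $(N+1)/2$ steps on average. ∎

Theorems 3–8 together prove Theorem 1.

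## VII. Conclusion

We have determined the worst-case cost of collapsing a system from a single score per line, for the load, the capacity, the free space and every fixed product $LS^\beta$. Sorting by these scores can take a linear number of lines where one suffices. With randomization and observation of the cascade, the same scores behave very differently from one another. For $k=1$, the load gives cost $\Theta(\ln N)$, the capacity $\Theta(\sqrt N)$ and the product $LS$ gives $\Theta(N^{2/3})$. Any exponent $\beta>1$ leaves the cost linear.

Several questions remain open. Our hard systems use loads or free spaces whose spread grows with $N$, and it would be useful to know the tight dependence on that spread. We have not determined how many rounds of observation are needed to reach the optimal cost. Finally, our results concern total collapse, and the corresponding problem for a prescribed amount of partial damage is not treated here.
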